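# The number of additional variables in exact small-block representations of sparse semidefinite cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Positive semidefiniteness of a matrix with a chordal sparsity pattern can be expressed by small linear matrix inequalities (LMIs), at the price of additional variables on the overlaps of the cliques. We prove a lower bound on the number of additional variables in *any* exact representation of the whole cone by LMIs of row size at most $k$, where $k$ is at least the largest clique size. The number of LMIs and their real coefficients are unrestricted. When the cliques are arranged along a path, greedy merging of consecutive cliques uses at most twice the fewest possible additional variables, and the factor 2 is sharp for this rule. The lower bound is exact for band, uniform staircase and block-arrow patterns, and for every chordal pattern whose maximal cliques all have $k$ vertices. For example, $n\times n$ matrices of half-bandwidth $w<\min[k,n]$ need exactly $\binom{w+1}{2}\big(\lceil\frac{n-w}{k-w}\rceil-1\big)$ additional variables.

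**Keywords** Semidefinite programming · Chordal decomposition · Clique merging · Semidefinite lift · Lower bounds

**Mathematics Subject Classification** 90C22 · 14P10 · 15B48 · 05C50

## 1 Introduction

Consider the constraint

$$A\succeq 0,\qquad A\in\mathbf S(G), \tag{1}$$

where $\mathbf S(G)$ is the space of symmetric $n\times n$ matrices whose off-diagonal entries vanish outside the edges of a graph $G$. Many algorithms handle a collection of small LMIs more easily than one large LMI. For this reason Lu, Nemirovski and Monteiro [13] rewrote (1), for "well-structured" $G$, as a system with one LMI per clique. Such a system exists for every chordal $G$ [1], and its dual is the conversion method of Fukuda et al. [6]; see [19] for a survey.

The system has $s(s+1)/2$ additional variables for each overlap of size $s$. For a band matrix of half-bandwidth $w$ this gives about $nw^2/2$ variables, while the matrix has only about $nw$ independent entries. In the dual form these variables become consistency equations, which Zhang and Lavaei [20] identify as the fundamental weakness of the method. Several remedies are in use. One can merge cliques and accept larger LMIs [8,15], drop some equations and accept a relaxation [2], or exploit special structure in the data [11]. This leaves open whether a different exact representation could keep the LMIs small and dispense with most of the variables.

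The lower bounds known to us concern other quantities. Fawzi [5], Averkov [3] and Saunderson [16] bound the size of the largest LMI. In particular, some LMI must be as large as the largest clique. Song and Parrilo [18] bound the number of small LMIs needed to approximate the dense cone, and Li and Shu [12] bound the total size of descriptions of the Euclidean ball. These results do not bound the number of variables when the number of LMIs is free, and we know of no earlier tight bound of that kind for (1). The distinction matters: the dual cone of (1) has the same minimal LMI size and, for chordal $G$, needs no additional variables at all [10].

We show that for well-structured patterns, merging cliques is essentially the only saving available. Let $\nu_k(G)$ be the least number of additional variables in an exact representation of (1) by LMIs of row size at most $k$, where $k$ is at least the largest clique size. We prove the following.

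- For every chordal $G$, $\nu_k(G)$ is bounded below by an explicit combinatorial quantity (Theorem 1).
- For every well-structured $G$, a greedy merging rule uses at most $2\nu_k(G)$ variables (Theorem 2).
- For band, uniform staircase and block-arrow patterns, a suitable merging is exactly optimal. If all maximal cliques of a chordal graph have $k$ vertices, the unmerged decomposition is exactly optimal (Theorems 3 and 4).

The proof starts from the factorization of a lift by conic duality, as in Gouveia, Parrilo and Thomas [9]. As in Scheiderer's work on spectrahedral shadows [17], we expand a semialgebraic section of the lift at a generic point. The new step is to use the second-order terms of such expansions, taken at a nested family of boundary points, to produce many linearly independent functions of the additional variables.

Section 2 introduces the notation and recalls the merging construction. Section 3 proves the lower bound, and Sect. 4 compares it with merging. Section 5 evaluates the formulas on test patterns from [13] and describes the limits of the results.

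## 2 Well-structured patterns and their representations

**Representations.** A *$(k,V)$-representation* of (1) is a finite system

$$M_i(A,y)\succeq0,\qquad i=1,\dots,N, \tag{2}$$

in which the $M_i$ are real symmetric matrices of row size at most $k$, affine in $(A,y)\in\mathbf S(G)\times\mathbf R^V$, such that $A\succeq0$ if and only if (2) holds for some $y$. Linear equations are allowed, since they are pairs of $1\times1$ LMIs. The least possible $V$ is $\nu_k(G)$.

From now on $G$ is chordal, with maximal cliques $J_1,\dots,J_m$, and $k\ge\max_t|J_t|$. For smaller $k$ there is no representation [3,5].

**Clique trees and associated entities.** We use the following objects.

1. A fixed *clique tree*. This is a tree on the nodes $1,\dots,m$ such that, for each vertex $u$ of $G$, the nodes $t$ with $u\in J_t$ form a subtree. An edge $e=tt'$ of the tree has the *separator* $S_e=J_t\cap J_{t'}$, of size $s_e<\min[|J_t|,|J_{t'}|]$. Separators may be empty. For a set $Q$ of nodes we write $J(Q)=\bigcup_{t\in Q}J_t$. If deleting $e$ splits a subtree into $Q_1$ and $Q_2$, then $J(Q_1)\cap J(Q_2)=S_e$.

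2. The *clusters*. For an integer $b\ge1$, keep the nodes with $|J_t|\ge b$ and the edges with $s_e\ge b$. The components of the resulting forest are the clusters of *level* $b$. A cluster $C$ carries its level $b(C)$, so the same subtree may count as a cluster at several levels. If two clusters meet, the one of higher level is contained in the other.

3. The *size* $\sigma(Q)$ of a set of nodes, defined as the number of clusters, of all levels, that meet $Q$. It is monotone in $Q$. If $Q$ is a subtree, counting components level by level gives
$$\sigma(Q)=\sum_{t\in Q}|J_t|-\sum_{e\subset Q}s_e=|J(Q)|. \tag{3}$$

4. The *packing number* $p(C)$. We call $Q$ *light* if $\sigma(Q)\le k$. Then $p(C)$ is the least number of light sets into which the cluster $C$ can be partitioned.

We call $G$ *well-structured* if it has a clique tree which is a path, and we then use that tree. The simple sparsity structures of [13] are well-structured, with the same sets $J_t$ as there.

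To illustrate, let $J_1=\{1,2,3\}$, $J_2=\{2,3,4\}$ and $J_3=\{4,5\}$. As sets of nodes, the clusters are $\{1,2,3\}$ at level 1, $\{1,2\}$ and $\{3\}$ at level 2, and $\{1\}$ and $\{2\}$ at level 3. Each pair of nodes has size 4. For $k=3$ the clusters $\{1,2,3\}$ and $\{1,2\}$ have packing numbers 3 and 2.

**Merging.** Deleting a set $D$ of edges splits the clique tree into subtrees, which we call *groups*. The following construction is standard; for a path it comes from [13, Theorem 2].

**Proposition 1** *If $|J(Q)|\le k$ for every group $Q$, then*

$$\nu_k(G)\le V(D):=\sum_{e\in D}\binom{s_e+1}{2}.$$

*Proof* Making each $J(Q)$ a clique gives a chordal graph containing $G$. By the decomposition theorem of [1], $A\succeq 0$ if and only if $A=\sum_QB_Q$ with $B_Q\succeq0$ supported on $J(Q)\times J(Q)$. The groups containing a given entry form a subtree of the contracted tree. Hence the solutions of the linear equation $\sum_QB_Q=A$ have one free parameter for each $e\in D$ and each entry of a symmetric matrix on $S_e$. □

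## 3 A lower bound for arbitrary representations

Proposition 1 uses principal submatrices and one fixed tree. A general system (2) may use arbitrary linear combinations of entries, and different LMIs on different parts of the boundary. The question of this section is:

> How many additional variables can be saved by using arbitrary LMIs of row size at most $k$, and arbitrarily many of them?

**Theorem 1** *For every chordal graph $G$, every clique tree of $G$, and every $k\ge\max_t|J_t|$,*

$$\nu_k(G)\ \ge\ \sum_{C}b(C)\,\big(p(C)-1\big), \tag{4}$$

*where the sum is over all clusters.*

**Illustration: two overlapping blocks.** Suppose that there are two cliques, that they share $s$ vertices, and that $k<n$. The whole tree is a cluster at each level $b\le s$, with packing number 2. Then (4) gives $1+2+\dots+s$, so the full symmetric $s\times s$ matrix of overlap variables is needed. In general we shall construct $b(p(C)-1)$ affine functions of $(A,y)$ for each cluster $C$ of level $b$, and show that all these functions are independent modulo the affine functions of $A$.

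We use four standard facts from [4]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on $\mathbf R^d$ is smooth outside the zero set of a nonzero polynomial. A semialgebraic set with empty interior is nowhere dense. Semialgebraic maps do not increase dimension.

### 3.1 Certificates

A *certificate* of $x\in\mathbf R^n$ is a tuple of vectors $z=(z_1,\dots,z_N)$ such that

$$\sum_{i=1}^N z_i^{\mathrm T}M_i(A,y)z_i=x^{\mathrm T}Ax\qquad\text{for all }(A,y). \tag{5}$$

**Lemma 1** *Without increasing $k$ or $V$, we may assume that* (2) *is strictly feasible and that every $x\in\mathbf R^n$ has a certificate.*

*Proof* The affine hull of the feasible set of (2) projects onto $\mathbf S(G)$. It therefore has coordinates $(A,y')$ with $\dim y'\le V$, and we restrict the system to it.

Take a point in the relative interior of the feasible set. If $M_iv=0$ at this point, then the nonnegative affine function $v^{\mathrm T}M_iv$ vanishes on the feasible set. Thus $M_iv=0$ on that set, and hence identically. Restricting each $M_i$ to the orthogonal complement of this common kernel makes the system strictly feasible.

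The minimum of $x^{\mathrm T}Ax$ subject to (2) is $0$. By conic duality there are $Z_i\succeq0$ with $\sum_i\mathrm{Tr}(Z_iM_i(A,y))\equiv x^{\mathrm T}Ax$. Each $Z_i$ is a sum of $k$ matrices of the form $zz^{\mathrm T}$. Listing every LMI $k$ times gives (5). □

We fix such a representation for the rest of Sect. 3. Evaluating (5) at a strictly feasible point shows that the certificates of a bounded set of vectors form a bounded set.

### 3.2 Second-order analysis on a cluster

Fix a cluster $C$ with at least two nodes. Its separators are nonempty, and its cliques have at least $b(C)+1$ vertices. Write $x[t]$ for the restriction of $x$ to $J_t$. For a tuple $\ell=(\ell_t)_{t\in C}$, where $\ell_t\in\mathbf R^n$ is supported on $J_t$, set

$$A(\ell)=\sum_{t\in C}\ell_t\ell_t^{\mathrm T},\qquad U(\ell)=\{x\in\mathbf R^n:\ \ell_t^{\mathrm T}x=0,\ t\in C\}.$$

Choose a semialgebraic map $y(\ell)$ such that $M_i(\ell):=M_i(A(\ell),y(\ell))\succeq0$ for all $i$. There is a nonzero polynomial $P_C$ such that, near any point with $P_C(\ell)\ne0$, the map $y$ is smooth, each $M_i(\ell)$ has constant rank, and no entry of any $\ell_t[t]$ vanishes. We call such points *regular*.

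In this subsection $\ell^0$ is a regular point and $U=U(\ell^0)$. For a nonempty $Q\subset C$, let $\pi_Q$ send $x\in U$ to the tuple of lines $(\mathbf R\,x[t])_{t\in Q}$, a point in a product of projective spaces.

**Lemma 2** (i) *For each $t\in C$, the vectors $x[t]$, $x\in U$, fill the hyperplane orthogonal to $\ell^0_t[t]$. In particular, the vectors with no zero coordinate are dense in $U$.*

(ii) *At each such vector, the differential of $\pi_Q$ has rank at least $\sigma(Q)-|Q|-1$.*

*Proof* (i) Start from a vector in the hyperplane and visit the other nodes of $C$, moving away from $t$. Each new clique contains a vertex not seen before, and its equation can be solved for that coordinate. None of the hyperplanes is a coordinate hyperplane, and the coordinates outside $J(C)$ are free. This gives the density.

(ii) Let $L_t$ be the space of linear forms on $U$ that depend only on the coordinates in $J_t$ and vanish at $x$. The rank in question is the dimension of $L(Q)=\sum_{t\in Q}L_t$. We use induction on $|Q|$. For one node, (i) gives $\dim L_t=|J_t|-2$, as required.

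Let $|Q|>1$. In the smallest subtree containing $Q$, take an edge $e$ with the least $s_e$. It splits $C$ into $C_1,C_2$, and $Q$ into nonempty sets $Q_1,Q_2$. At each level $b\le s_e$ one cluster contains all of $Q$. At higher levels no cluster meets both $Q_1$ and $Q_2$. Hence

$$\sigma(Q)=\sigma(Q_1)+\sigma(Q_2)-s_e .$$

A vector of $U$ that vanishes on $S_e$ is a sum of two vectors of $U$, one vanishing on $J(C_1)$ and the other on $J(C_2)$. Therefore a form in $L(Q_1)\cap L(Q_2)$ depends only on the coordinates in $S_e$. It also vanishes at $x$, so this intersection has dimension at most $s_e-1$. By induction,

$$\dim L(Q)\ge\sum_{j=1}^2\big(\sigma(Q_j)-|Q_j|-1\big)-(s_e-1)=\sigma(Q)-|Q|-1.\qquad\square$$

Let $\rho_i$ be the rank of $M_i(\ell)$ near $\ell^0$. Choose an index set $I$ of size $\rho_i$ on which $M_i(\ell^0)$ is positive definite. The matrix $F_i=(M_i)_{I,I}^{-1/2}(M_i)_{I,\cdot}$ has $\rho_i$ rows, is smooth near $\ell^0$, and satisfies $M_i=F_i^{\mathrm T}F_i$. We denote by $F_i'[h]$ its derivative at $\ell^0$ in the direction $h=(h_t)_{t\in C}$.

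**Lemma 3** *Let $z$ be a certificate of $x\in U$, and put $\eta(x)=(h_t^{\mathrm T}x)_{t\in C}$. Then $z_i\in\ker M_i(\ell^0)$, and there are matrices $\Lambda_i$, with $\rho_i$ rows and with columns indexed by $C$, such that*

$$F_i'[h]z_i=\Lambda_i\eta(x),\qquad z_i^{\mathrm T}M_i(\ell^0+h)z_i=\eta(x)^{\mathrm T}\Pi_i\,\eta(x)+O(\|h\|^3), \tag{6}$$

*where $\Pi_i=\Lambda_i^{\mathrm T}\Lambda_i$. If $x[t]\ne0$ for all $t\in C$, then the $\Lambda_i$ are unique, depend continuously on $(x,z)$, and satisfy $\sum_i\Pi_i=I$.*

*Proof* By (5),

$$\sum_i\|F_i(\ell^0+h)z_i\|^2=x^{\mathrm T}A(\ell^0+h)x=\|\eta(x)\|^2 .$$

At $h=0$ this gives $F_i(\ell^0)z_i=0$. The second-order terms then give $\sum_i\|F_i'[h]z_i\|^2=\|\eta(x)\|^2$. Thus the linear map $h\mapsto F_i'[h]z_i$ vanishes whenever $\eta(x)=0$, and (6) follows. If all $x[t]$ are nonzero, the map $h\mapsto\eta(x)$ has a right inverse that is continuous in $x$. This gives the last assertions. □

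The bound on the row size enters through the next statement.

**Proposition 2** *Let $x\in U$ satisfy $x[t]\ne0$ for all $t\in C$. Then $x$ has a certificate for which $\Pi_1,\dots,\Pi_N$ span a space of dimension at least $p(C)$.*

*Proof* Fix $i$ and a set $Q\subset C$ with $\sigma(Q)>k$. Let $B$ be the set of $v\in U$ that have no zero coordinate and have a certificate for which the columns of $\Lambda_i$ indexed by $Q$ are linearly independent. This set is semialgebraic. We claim that it is nowhere dense in $U$.

Let $v\in B$, with such a certificate $z$. Then $\rho_i\ge|Q|$, and the column $\lambda_t$ of $\Lambda_i$ is nonzero for each $t\in Q$. Restrict the map $h\mapsto F_i'[h]z_i$ to directions in which only $h_t$ is nonzero. By (6), its matrix is $\lambda_t\,v[t]^{\mathrm T}$. This matrix is a fixed linear function of $z_i$, and its row space is the line through $v[t]$.

It follows that $\pi_Q(v)$ is a semialgebraic function of the line through $z_i$ in $\ker M_i(\ell^0)$. The kernel has dimension at most $k-\rho_i$. Hence

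$$\dim\pi_Q(B)\le k-\rho_i-1\le k-|Q|-1<\sigma(Q)-|Q|-1 .$$

By Lemma 2(ii), $B$ has empty interior, which proves the claim.

Approximate $x$ by vectors of $U$ that have no zero coordinate and avoid the sets $B$ for all $i$ and $Q$. A subsequence of their certificates converges to a certificate of $x$. Linear dependence is preserved in the limit. Thus, for this certificate, *every set of linearly independent columns of every $\Lambda_i$ is light.*

Renumber so that $\Pi_1,\dots,\Pi_r$ form a basis of the span of all the $\Pi_i$. The span contains $I$. So the matrix obtained by stacking $\Lambda_1,\dots,\Lambda_r$ has full column rank, and some $|C|$ of its rows form a nonsingular matrix. Expand its determinant by Laplace's rule along the $r$ groups of rows. A nonzero term gives a partition $C=Q_1\cup\dots\cup Q_r$, possibly with empty parts, such that the columns of $\Lambda_i$ indexed by $Q_i$ are independent. All the $Q_i$ are light, so $r\ge p(C)$. □

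### 3.3 Adding the contributions of the clusters

To use all clusters at once, we need regular points whose kernels contain a common flag. Let $\bar s=\max_es_e$.

**Lemma 4** *There are $x^1,\dots,x^{\bar s}\in\mathbf R^n$ with the following properties.*

(i) *For each $b\le \bar s$, the restrictions of $x^1,\dots,x^b$ to any $b$ coordinates are linearly independent.*

(ii) *Each cluster $C$ with at least two nodes has a regular point $\ell^C$ with $x^1,\dots,x^{b(C)}\in U(\ell^C)$.*

*Proof* Property (i) fails only on a proper algebraic subset. It suffices to prove the same for (ii) and one cluster $C$, of level $b$. Let $X_t$ have the columns $x^1[t],\dots,x^b[t]$, and let $\Gamma_t=X_t^{\mathrm T}X_t$. For $u_t\in\mathbf R^{J_t}$ define

$$\ell_t[t]=\det(\Gamma_t)\,u_t-X_t\,\mathrm{adj}(\Gamma_t)\,X_t^{\mathrm T}u_t .$$

Then $x^1,\dots,x^b\in U(\ell)$, and $P_C(\ell)$ is a polynomial in the $x^a$ and the $u_t$.

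This polynomial is not zero. Indeed, take any regular $\ell^0$. Since $|J_t|-1\ge b$, Lemma 2(i) shows that generic $x^1,\dots,x^b\in U(\ell^0)$ make all the $\Gamma_t$ nonsingular. The choice $u_t=\ell_t^0[t]/\det\Gamma_t$ then gives $\ell=\ell^0$. Consequently, for $(x^a)$ outside a proper algebraic subset, some choice of the $u_t$ gives a regular point. □

*Proof of Theorem 1* Clusters with one node contribute nothing to (4), and we ignore them. Fix the vectors of Lemma 4, and let $E_b=\mathrm{span}\{x^1,\dots,x^b\}$, with $E_0=\{0\}$.

*Step 1: test vectors.* Let $C$ have level $b$. For $a=1,\dots,b$ we define $\xi^{C,a}\in\mathbf R^n$. On $J(C)$ it equals $x^a+x^b$. Each component $Q$ of the tree with $C$ removed is attached to $C$ by one edge $e$, and $s_e\le b-1$. By Lemma 4(i), some vector of $E_{b-1}$ agrees with $x^a+x^b$ on $S_e$. We let $\xi^{C,a}$ equal this vector on $J(Q)$. The definitions are consistent, because $J(Q)$ meets the other cliques only in $S_e$.

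The test vectors have the following property.

> $(*)$ If $C'\ne C$ and $b(C')\le b(C)=b$, then each $\xi^{C',a}$ agrees on $J(C)$ with a vector of $E_{b-1}$.

Indeed, if $C$ meets $C'$, then $C\subset C'$ and $b(C')<b$. Otherwise $C$ lies in one component of the tree with $C'$ removed. In both cases $(*)$ follows from the definition.

*Step 2: affine functions.* Apply Proposition 2 to $C$, the point $\ell^C$ and the vector $\xi^{C,a}$. We obtain a certificate $z$ and a set of $p(C)-1$ indices $i$ such that the corresponding matrices $\Pi_{C,a,i}$, together with $I$, are linearly independent. For these indices put

$$\varphi_{C,a,i}(A,y)=z_i^{\mathrm T}M_i(A,y)z_i .$$

The total number of these functions is the right-hand side of (4). The affine functions of $(A,y)$, modulo those of $A$ alone, form a space of dimension $V$. It therefore suffices to show that an identity

$$\sum_{C,a,i}c_{C,a,i}\,\varphi_{C,a,i}(A,y)=\alpha+\mathrm{Tr}(XA),\qquad X=X^{\mathrm T}, \tag{7}$$

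forces all the coefficients $c_{C,a,i}$ to vanish.

*Step 3: independence.* Suppose otherwise. Among the clusters with a nonzero coefficient, let $C$ have the highest level $b$. Substitute $(A(\ell),y(\ell))$, with $\ell=\ell^C+h$, into (7), and compare the terms of second order in $h$.

Put $\eta_a=\eta(x^a)$ for $a\le b$. By Lemma 4(i), the $b|C|$ entries of these vectors are linearly independent forms in $h$. Every test vector that occurs in (7) with a nonzero coefficient lies in $U(\ell^C)$, so Lemma 3 applies to its certificate. By $(*)$, the clusters other than $C$ contribute a quadratic form $q$ in $\eta_1,\dots,\eta_{b-1}$ only. With $R_a=\sum_ic_{C,a,i}\Pi_{C,a,i}$, we get

$$\sum_{a=1}^b(\eta_a+\eta_b)^{\mathrm T}R_a(\eta_a+\eta_b)+q(\eta_1,\dots,\eta_{b-1})=\sum_{t\in C}h_t^{\mathrm T}Xh_t . \tag{8}$$

Write the left-hand side as $\sum_{a,a'}\eta_a^{\mathrm T}H^{aa'}\eta_{a'}$, where the block matrix $H$ is symmetric. Then

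$$H^{ab}=R_a\quad(a<b),\qquad H^{bb}=4R_b+\sum_{a<b}R_a . \tag{9}$$

The right-hand side of (8) has no terms coupling $h_t$ and $h_{t'}$ for $t\ne t'$. Hence every block $H^{aa'}$ is diagonal. The terms in $h_t$ alone give

$$X_{J_t,J_t}=\sum_{a,a'\le b}H^{aa'}_{tt}\;x^a[t]\,x^{a'}[t]^{\mathrm T}. \tag{10}$$

Let $e=tt'$ be an edge of $C$. Since $s_e\ge b$, the restrictions of $x^1,\dots,x^b$ to $S_e$ are independent. Comparing (10) for $t$ and $t'$ on $S_e\times S_e$ yields $H^{aa'}_{tt}=H^{aa'}_{t't'}$. As $C$ is connected, every $H^{aa'}$ is a multiple of $I$. By (9), so is every $R_a$. The choice made in Step 2 now gives $c_{C,a,i}=0$ for all $a$ and $i$, a contradiction. □

**Remark 1** If all maximal cliques have at least three vertices, (4) remains true when conic quadratic inequalities of arbitrary dimensions are also allowed in (2). Such an inequality is an LMI whose matrix, at a feasible point, is zero or has a kernel of dimension at most one. This property survives Lemma 1. For these LMIs, the dimension count in Proposition 2 with $Q=\{t\}$ shows that $\Lambda_i=0$ outside a nowhere dense set. The rest of the proof is unchanged.

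## 4 Using the lower bound

We now compare (4) with Proposition 1, first for all well-structured patterns and then for families in which the two agree.

### 4.1 Arbitrary well-structured patterns

Consider the following *greedy merging rule*. Initially $D$ contains all edges of the path. Scan the edges once, in order of nonincreasing $s_e$, with ties broken arbitrarily. Remove $e$ from $D$ if the two groups adjacent to $e$ together cover at most $k$ vertices.

**Theorem 2** *For every well-structured $G$ and every $k\ge\max_t|J_t|$, the set $D$ produced by the greedy rule satisfies*

$$\nu_k(G)\le V(D)\le2\,\nu_k(G).$$

The clusters form a rooted forest, and partitioning into light sets is a distance-constrained routing problem on that forest. The count below adapts the idea of heavy clusters that Nagarajan and Ravi [14] used for this problem.

*Proof* The first inequality is Proposition 1. Let $g(C)$ be the number of edges of $D$ inside the cluster $C$. An edge $e$ lies in one cluster at each level $1,\dots,s_e$, so $V(D)=\sum_Cb(C)g(C)$. By Theorem 1, it is enough to prove

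$$p(C)\ge1+\lceil g(C)/2\rceil . \tag{11}$$

We use downward induction on the level $b$ of $C$. The case $g=g(C)=0$ is trivial, so let $g\ge1$. Then $k>b$.

Let $\mathcal B$ be the set of clusters of level greater than $b$ contained in $C$. For a nonempty $Q\subset C$, exactly $\sigma(Q)-b$ members of $\mathcal B$ meet $Q$. Partition $C$ into $p(C)$ light sets. Subsets of light sets are light, so at least $p(C')$ of the parts meet any given $C'\in\mathcal B$. Therefore

$$p(C)(k-b)\ge\sum_{C'\in\mathcal B}p(C'). \tag{12}$$

The edges of $D$ cut $C$ into consecutive pieces $P_0,\dots,P_g$. Consider the moment when the edge between $P_{j-1}$ and $P_j$ was scanned. All edges removed earlier had separators of size at least $b$, so the two adjacent groups lay in $C$. Together they covered more than $k$ vertices. Since groups only grow, (3) gives $\sigma(P_{j-1}\cup P_j)>k$.

Form the $\lceil g/2\rceil$ disjoint pairs $W_1=P_0\cup P_1$, $W_2=P_2\cup P_3$, and so on. A cluster $C'\in\mathcal B$ meets $g(C')+1$ consecutive pieces, and hence at most $1+\lceil g(C')/2\rceil$ pairs. By induction this number is at most $p(C')$. Thus

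$$\sum_{C'\in\mathcal B}p(C')\ge\sum_j\big(\sigma(W_j)-b\big)>\lceil g/2\rceil\,(k-b).$$

Together with (12), this proves (11). □

### 4.2 Patterns with cliques of equal size

**Theorem 3** (i) *If $G$ is chordal and all its maximal cliques have $k$ vertices, then*

$$\nu_k(G)=\sum_e\binom{s_e+1}{2},$$

*where the sum is over all edges of the clique tree.*

(ii) *Let $G$ be well-structured, with $m$ cliques of size $s+d$ and all separators of size $s$. Then for every $k\ge s+d$,*

$$\nu_k(G)=\binom{s+1}{2}\left(\left\lceil\frac{m}{\lfloor (k-s)/d\rfloor}\right\rceil-1\right). \tag{13}$$

*Proof* (i) Each node meets $k$ clusters, and different nodes lie in different clusters of level $k$. So no set of two or more nodes is light, and $p(C)-1$ is the number of edges of $C$. The bound (4) becomes $\sum_e(1+\dots+s_e)$. Proposition 1 attains it when $D$ contains all edges.

(ii) The whole path is a cluster at the levels $1,\dots,s$, and all other clusters are single nodes. Hence $\sigma(Q)=s+d|Q|$ for nonempty $Q$, and a set is light exactly when it has at most $\lfloor(k-s)/d\rfloor$ nodes. Then (4) gives the right-hand side of (13). Grouping consecutive cliques attains it. □

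**Example: band matrices.** Let $A_{uv}=0$ for $|u-v|>w$, where $w<\min[k,n]$. Here $s=w$, $d=1$ and $m=n-w$, so

$$\nu_k(G)=\binom{w+1}{2}\left(\left\lceil\frac{n-w}{k-w}\right\rceil-1\right).$$

For $n\gg k$ this is about $nw^2/(2(k-w))$. To keep the number of additional variables within a constant multiple of $\dim\mathbf S(G)$, the row size must therefore exceed $w$ by a constant fraction of $w$.

**Example: staircase structure.** The uniform staircase pattern of [13] has $q+1$ diagonal blocks of size $d$. One block is coupled to all the others, and the remaining $q\ge2$ form a block-tridiagonal matrix. There are $q-1$ cliques of size $3d$, with separators of size $2d$. For $k\ge3d$,

$$\nu_k(G)=d(2d+1)\left(\left\lceil\frac{q-1}{\lfloor k/d\rfloor-2}\right\rceil-1\right). \tag{14}$$

The system of [13, Proposition 3] has $d(2d+1)(q-2)$ additional variables. By (14), no representation with LMIs of row size less than $4d$ has fewer.

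### 4.3 Block-arrow patterns

A *block-arrow* pattern has the maximal cliques $J_t=S\cup P_t$, where the sets $S,P_1,\dots,P_m$ are disjoint and nonempty. Let $s=|S|$.

**Theorem 4** *Let $k\ge\max_t|J_t|$, and let $\beta$ be the least number of bins of capacity $k-s$ that hold items of sizes $|P_1|,\dots,|P_m|$. Then*

$$\nu_k(G)=\binom{s+1}{2}(\beta-1).$$

*In particular, computing $\nu_k(G)$ from $G$ and $k$ is NP-hard, even for well-structured $G$.*

*Proof* For nonempty $Q$ we have $\sigma(Q)=s+\sum_{t\in Q}|P_t|$, so (4) gives the lower bound. Every ordering of the cliques is a clique tree. Order them bin by bin and apply Proposition 1. The last assertion holds because bin packing is NP-hard with item sizes written in unary [7]. □

**Remark 2** The factor 2 in Theorem 2 is sharp, for the greedy rule and for any other rule that merges only consecutive cliques of the given path. Take $2g$ cliques with $|P_t|$ alternating between $1$ and $k-s$, where $g\le k-s$. No two consecutive cliques can be merged, while $\beta=g+1$. The ratio of the two variable counts is $(2g-1)/g$.

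## 5 Numerical illustration and scope

Table 1 evaluates (14) on three of the staircase patterns used in the experiments of [13]. The entries are exact minima over all representations (2).

**Table 1** Least number of additional variables for staircase patterns

| $(q,d)$ | $n$ | $k=3d$ | $k=6d$ | $k=12d$ |
|---|---|---|---|---|
| (4999, 2) | 10,000 | 49,970 | 12,490 | 4,990 |
| (1666, 6) | 10,002 | 129,792 | 32,448 | 12,948 |
| (13333, 6) | 80,004 | 1,039,818 | 259,896 | 103,974 |

Our results concern exact representations of the whole cone, that is, reformulations that depend only on the sparsity pattern. Approximations, or representations of a particular affine section as in [11], may use fewer variables. A count of variables is also not a bound on running time, since the resulting linear systems may be sparse [20].

A non-chordal pattern inherits the bound (4) from each of its chordal subgraphs, because setting entries of $A$ to zero in (2) adds no variables. We do not claim that the bound is tight in that case, or for branching clique trees with cliques of unequal sizes.

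## References

1. Agler, J., Helton, J.W., McCullough, S., Rodman, L.: Positive semidefinite matrices with a given sparsity pattern. Linear Algebra Appl. **107**, 101–149 (1988)
2. Andersen, M.S., Hansson, A., Vandenberghe, L.: Reduced-complexity semidefinite relaxations of optimal power flow problems. IEEE Trans. Power Syst. **29**, 1855–1863 (2014)
3. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3**, 128–151 (2019)
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
5. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118 (2019)
6. Fukuda, M., Kojima, M., Murota, K., Nakata, K.: Exploiting sparsity in semidefinite programming via matrix completion I: general framework. SIAM J. Optim. **11**, 647–674 (2000)
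7. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco (1979)
8. Garstka, M., Cannon, M., Goulart, P.: A clique graph based merging strategy for decomposable SDPs. IFAC-PapersOnLine **53**(2), 7355–7361 (2020)
9. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
10. Grone, R., Johnson, C.R., Sá, E.M., Wolkowicz, H.: Positive definite completions of partial Hermitian matrices. Linear Algebra Appl. **58**, 109–124 (1984)
11. Kočvara, M.: Decomposition of arrow type positive semidefinite matrices with application to topology optimization. Math. Program. **190**, 105–134 (2021)
12. Li, G., Shu, K.: Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089 (2026)
13. Lu, Z., Nemirovski, A., Monteiro, R.D.C.: Large-scale semidefinite programming via a saddle point Mirror-Prox algorithm. Math. Program. **109**, 211–237 (2007)
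14. Nagarajan, V., Ravi, R.: Approximation algorithms for distance constrained vehicle routing problems. Networks **59**, 209–214 (2012)
15. Nakata, K., Fujisawa, K., Fukuda, M., Kojima, M., Murota, K.: Exploiting sparsity in semidefinite programming via matrix completion II: implementation and numerical results. Math. Program. **95**, 303–327 (2003)
16. Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. **30**, 1033–1047 (2020)
17. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
18. Song, D., Parrilo, P.A.: On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. Math. Program. **198**, 733–785 (2023)
19. Vandenberghe, L., Andersen, M.S.: Chordal graphs and semidefinite optimization. Found. Trends Optim. **1**, 241–433 (2015)
20. Zhang, R.Y., Lavaei, J.: Sparse semidefinite programs with guaranteed near-linear time complexity via dualized clique tree conversion. Math. Program. **188**, 351–393 (2021)
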